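# Bandits with Replenishable Knapsacks: One Logarithm per Stage of Production

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with replenishable knapsacks, an action may spend one resource in order to obtain another. Every instance therefore contains a production network. We ask how the shape of this network determines the competitive ratio under adversarial inputs, and we answer the question for every acyclic network. Let $\nu$ be the per-round budget plus the guaranteed per-round replenishment. When resources are scarce, the optimal ratio against the best feasible fixed mixture is, up to a constant factor per stage of production,
$$\sum_{\text{paths }P}\bigl(\log(1/\nu)\bigr)^{|P|}.$$
In particular, a fixed network of depth $d$ has optimal ratio $\Theta(\log^d T)$ when $\nu=T^{-a}$ for a small constant $a>0$. The best previous guarantee was of order $1/\nu$. Our algorithm uses bandit feedback, never overdraws a budget, and succeeds with high probability. The lower bound holds even if each input is revealed before the decision. In that model, the same algorithmic template attains the same ratio against the dynamic optimum.

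## 1 Introduction

We consider a decision maker who collects rewards for $T$ rounds while managing $m$ resources. The action $x_t$ chosen in round $t$ earns $f_t(x_t)\in[0,1]$ and has a cost vector $\mathbf c_t(x_t)\in[-1,1]^m$, whose negative entries add to the corresponding budgets. Each budget starts at $B=\rho T$, and a void action adds at least $\beta\ge0$ to all of them. We write $\nu=\rho+\beta$.

With non-negative costs, this is the *Bandits with Knapsacks* (BwK) problem of Badanidiyuru et al. [2]. For adversarial inputs, Immorlica et al. [8] obtained a competitive ratio of $O(m\log T)$ against the best fixed mixture and proved a lower bound of $\Omega(\log T)$. Kesselheim and Singla [10] improved the upper bound to $O(\log m\log T)$.

Kumar and Kleinberg [11] introduced signed costs in the stochastic setting. Bernasconi et al. [3] named the model *Bandits with Replenishable Knapsacks* (BwRK) and gave its first adversarial guarantee, a ratio of $(1+\beta)/\nu$. Chiefari et al. [6] recently obtained the same ratio against the dynamic optimum when each input is seen before acting. Replenishment that arrives independently of the decisions is studied in [9, 13].

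The baselines of [3, 6] ignore the budgets, and against them $(1+\beta)/\nu$ is already optimal for a single action with unit reward and unit cost. They therefore cannot detect a feature that signed costs bring to the model: resources can be *made from other resources*. Against a baseline that must also pay for what it uses, how much does the decision maker lose by having to run a supply chain online?

**Contributions.** Draw an edge $i\to j$ if some action can consume resource $i$ and produce resource $j$. If the resulting graph $G$ is acyclic, define its *path polynomial*
$$W_G(z)=\sum_{\text{directed paths }P\text{ of }G}z^{|P|}.$$
Here $|P|$ counts vertices, and single vertices are paths. The degree $d$ of $W_G$ is the *depth* of $G$. We prove that, for scarce resources and a long horizon, the optimal competitive ratio satisfies
$$C^{-d}\,W_G\bigl(\log_2\tfrac1\nu\bigr)\;\le\;\mathrm{CR}_G\;\le\;C^{d}\,W_G\bigl(\log_2\tfrac1\nu\bigr)$$
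for an absolute constant $C$ (Corollary 9). Thus every power of $\log T$ is the optimal ratio of some network, and the dependence on the number of resources is determined as well.

The upper bound comes from a template that organizes regret minimizers into a tree of suppliers (Sections 3 and 4). Actions may have several inputs and outputs, and the sign of a cost may change from round to round. The decision maker need not know which action converts what. We instantiate the template for bandit feedback and for online allocation in Section 5, and prove the matching lower bound in Section 6. Section 7 evaluates the formula on some networks and gives a guarantee for instances with no structural restriction.

Several ingredients are borrowed. Geometrically increasing prices go back to Awerbuch et al. [1]. Handling signed costs through weakly adaptive regret follows [3, 5], and regret on selected subsets of rounds is studied by Blum and Mansour [4]. Each stage of our lower bound is a one-way trading instance in the style of [7, 8]. To our knowledge, the characterization is new, as is the recursion that charges the baseline's consumption to the output of a supplier (Lemmas 2 and 3).

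## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $y^+=\max\{y,0\}$. A *mixture* is a distribution over actions, and functions of actions are extended linearly to mixtures.

### 2.1 Basic set-up

The action set $\mathcal X$ has $K\ge2$ elements, and $T\ge 2$. An oblivious adversary fixes $f_t:\mathcal X\to[0,1]$ and $\mathbf c_t:\mathcal X\to[-1,1]^m$ for all $t\in[T]$. Budgets evolve as $B_{1,i}=B$ and $B_{t+1,i}=B_{t,i}-c_{t,i}(x_t)$, and they must stay non-negative. The total reward is $\mathrm{REW}=\sum_tf_t(x_t)$. We use the assumption of [3].

**Assumption 1.** There is a known action $\varnothing$ with $c_{t,i}(\varnothing)\le-\beta\le0$ for all $t$ and $i$.

We take $\nu=\rho+\beta\in(0,1]$ to be known. Either $\rho$ or $\beta$ may be zero. Under *bandit feedback*, the decision maker observes only $f_t(x_t)$ and $\mathbf c_t(x_t)$, after acting. With *lookahead*, the functions $f_t$ and $\mathbf c_t$ are observed before $x_t$ is chosen.

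### 2.2 Baselines

A *plan* consists of mixtures $\xi_1,\dots,\xi_T$ and a stopping round $\tau\le T$. Its *value* is $\sum_{t\le\tau}f_t(\xi_t)$. It is *feasible* if
$$\sum_{s\le t}c_{s,i}(\xi_s)\le B\qquad\text{for all }t\le\tau,\ i\in[m].\tag{1}$$
Let $\mathrm{OPT}^{\rm dyn}$ be the largest value of a feasible plan, and $\mathrm{OPT}$ the largest value of a feasible plan whose mixtures are all equal. For non-negative costs, $\mathrm{OPT}$ is the stopped linear-programming baseline of [8].

### 2.3 Conversion graphs

Action $x$ *consumes* $i$ if $c_{t,i}(x)>0$ for some $t$. It *produces* $j$ if $c_{t,j}(x)<c_{t,j}(\varnothing)$ for some $t$.

For $A\subseteq\mathcal X$, the *conversion graph* $G(A)$ has vertex set $[m]$. It has an edge $i\to j$, with $i\ne j$, whenever some action of $A$ consumes $i$ and produces $j$. An action may both consume and produce the same resource without creating a loop. A *$G$-instance* is an instance in which $G(\mathcal X)$ is a subgraph of $G$.

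### 2.4 Regret minimization

A regret minimizer proposes an action whenever it is called, and then receives the utility of that action. It is *weakly adaptive* if its regret is small on every interval of calls. For $S\subseteq\mathcal X$, we denote by $\xi|_S$ the mixture obtained from $\xi$ by moving all mass outside $S$ to $\varnothing$.

## 3 Supply-chain template

The template receives a set $\mathcal P$ of *routes*, which are non-empty sequences of distinct resources. We require that $\mathcal P$ contain all sequences of length one, and that deleting the first element of any longer route give another route. The main example is the set of paths of an acyclic graph. Let $d$ be the largest length of a route, and let $W_{\mathcal P}(z)=\sum_{P\in\mathcal P}z^{|P|}$.

The other inputs are a precision $\varepsilon\in(0,\nu/4]$, a confidence level $\delta\in(0,1)$, and a regret bound $R\ge0$. Set
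$$L=\Bigl\lceil\log_2\frac{8m}{\varepsilon\nu}\Bigr\rceil,\qquad\lambda_k=\frac{2^k\varepsilon}m\quad(0\le k\le L),\qquad U=2m\lambda_L,$$
$$Z=1+W_{\mathcal P}(2L),\qquad\mathcal E=U\Bigl((d+1)R+3\sqrt{T\ln(2Z/\delta)}\Bigr),\qquad t_0=\Bigl\lceil\frac{24Z\mathcal E}{\nu}\Bigr\rceil.$$
Then $\lambda_L\ge8/\nu$, $16\le U\le32m/\nu$, and $m\sum_k\lambda_k\le U$.

**Workers.** Rounds are shared among the nodes of a tree, which we call *workers*.

- The root has the empty route. Its objective is $g^{\rm root}_t=f_t$, and every resource is one of its *inputs*.
- A worker $v$ with route $P$ has a child $w(v,i,k)$ for every $k\in[L]$ and every $i$ with $(i,P)\in\mathcal P$. This child has route $(i,P)$, *product* $i$, and objective $g_t^w=-c_{t,i}$. Its inputs are all resources other than $i$.

A worker $v$ at depth $|v|$ receives the time share $\pi_v=2^{|v|}/(2Z)$. Route $P$ has $L^{|P|}$ workers, so there are at most $Z$ workers and $\sum_v\pi_v=1/2$. The *output* $Y^v(t)$ is the sum of $g^v_s(x_s)$ over the rounds $s\le t$ assigned to $v$.

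**Prices.** For each input $i$, worker $v$ keeps *tiers* $k=0,\dots,L$. Each tier has a *buffer* $q^v_{i,k}\in[0,\sqrt T]$ and a non-decreasing *meter* $O^v_{i,k}$, both initially zero. The argument $(t)$ denotes their values at the end of round $t$.

Tier $L$ is always *open*. Tier $k<L$ is open in round $t$ if its *supplier* $w=w(v,i,k+1)$ exists and
$$O^v_{i,k}(t-1)<\pi_w\bigl(\tfrac54B+\varepsilon t\bigr)+Y^w(t-1).\tag{2}$$
The lowest open tier is *current*. Let $z^v_{t,i,k}=q^v_{i,k}(t-1)/\sqrt T$ if tier $k$ is current, and $z^v_{t,i,k}=0$ otherwise. The prices and the utility of $v$ are
$$p^v_{t,i}=\sum_{k=0}^L\lambda_kz^v_{t,i,k},\qquad u^v_t(x)=g^v_t(x)-\sum_{i\text{ input of }v}p^v_{t,i}\,c_{t,i}(x)\in[-U,U].$$

**Labels.** Worker $v$ runs a separate regret minimizer $\mathcal R^{v,r}$ for each *label* $r\in\{0,\dots,|v|\}$. To draw a label for $v$ in round $t$, start at the root with $r=0$ and walk down to $v$. On the step from $v'$ to $w(v',i,k)$, flip an independent coin with success probability $z^{v'}_{t,i,k}$. On success increase $r$ by one, and on failure reset $r$ to zero.

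> **Algorithm 1: Supply-chain template**
>
> Play $\varnothing$ in the first $t_0$ rounds. In each later round $t$:
>
> 1. **Safety check.** If $B_{t,i}<1$ for some $i$, play $\varnothing$ in all remaining rounds.
> 2. **Worker.** With probability $1/2$, play $\varnothing$ and end the round. With probability $\pi_v$, set $v_t=v$.
> 3. **Decision.** Draw a label $r_t$ for $v=v_t$, and play the action $x_t$ proposed by $\mathcal R^{v,r_t}$.
> 4. **Primal update.** Give $u^v_t(x_t)$ to $\mathcal R^{v,r_t}$.
> 5. **Price update.** For each input $i$ of $v$, with current tier $k$, let $y=q^v_{i,k}+c_{t,i}(x_t)$. Add $(y-\sqrt T)^+$ to $O^v_{i,k}$, and set $q^v_{i,k}\leftarrow\min\{y^+,\sqrt T\}$.

Costs are at most one, so the safety check keeps all budgets non-negative on every run.

## 4 General guarantees of the template

Fix a feasible plan, and let $A$ be the union of the supports of its mixtures. The plan is *covered* if $G(A)$ is acyclic and all its paths belong to $\mathcal P$. We need the following property of the regret minimizers.

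**Assumption 2.** With probability at least $1-\delta$, for every worker $v$, label $r$, interval $J$, and set $S\subseteq\mathcal X$,
$$\sum_{t\in J:\ v_t=v,\ r_t=r}\bigl(u^v_t(\xi_t|_S)-u^v_t(x_t)\bigr)\le UR.$$

The idea of the analysis is as follows. Low regret means that a worker matches the plan's objective minus the plan's bill at the worker's prices. Whatever the plan consumes beyond $B$ while tier $k$ is current, it must have produced with other actions or in other rounds. The child $w(v,i,k)$ competes with exactly that production. Tier $k$ becomes current only after the worker has used up this child's output at price $\lambda_k/2$. Hence the worker's own payments cover the plan's bill. The child has a bill of its own, so the argument recurses, and acyclicity makes it stop.

To make this precise, let $A_i$ be the set of actions in $A$ that produce $i$. Define $S(\mathrm{root},0)=A$ and, for $w=w(v,i,k)$,
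$$S(w,0)=A_i,\qquad S(w,r+1)=A_i\setminus S(v,r).$$
The *comparator* $\xi^v_t$ is the average of $\xi_t|_{S(v,r)}$ over the label distribution of $v$ in round $t$. It is determined by the history before round $t$, and it appears only in the analysis. Finally, the *payments* of $v$ are
$$M^v(t)=\sum_{i,k}\lambda_kO^v_{i,k}(t).$$

In the next three lemmas we assume $t_0<T$. Omitted proofs are in the appendix.

**Lemma 1.** *Under Assumption 2, with probability at least $1-2\delta$ the safety check is never triggered, and for all $v$ and $0\le t\le T$,*
$$\sum_{s\le t}u^v_s(\xi^v_s)\le\frac{Y^v(t)-M^v(t)}{\pi_v}+2t_0.$$

The labels are designed to give the following inequality.

**Lemma 2.** *For every $w=w(v,i,k)$ and every round $t$,*
$$z^v_{t,i,k}\,c_{t,i}(\xi^v_t)\le c_{t,i}(\xi_t)+g^w_t(\xi^w_t).$$

Define $e_0=2t_0$ and $e_h=2t_0+U(1+e_{h-1}-B/4)^+$ for $h\ge1$.

**Lemma 3.** *Suppose that the plan is feasible and covered, and that the event of Lemma 1 holds. If $v$ is the root, or its route is a path of $G(A)$, then for all $0\le t\le\tau$,*
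$$\sum_{s\le t}g^v_s(\xi^v_s)\le\frac{Y^v(t)}{\pi_v}+\varepsilon t+e_{d-|v|}.$$

Applying Lemma 3 at the root gives the main guarantee.

**Theorem 4.** *Fix a feasible covered plan for which Assumption 2 holds. With probability at least $1-2\delta$, Algorithm 1 satisfies*
$$\sum_{t\le\tau}f_t(\xi_t)\le2\bigl(1+W_{\mathcal P}(2L)\bigr)\,\mathrm{REW}+\varepsilon T+\Delta,$$
*where $\Delta=2t_0$ if $B\ge12t_0$, and $\Delta=2t_0(64m/\nu)^d$ otherwise.*

**Remark.** The buffers are what allow costs to change sign. If consumption were metered directly, a negative cost would refund an earlier payment, and that payment could no longer cover the plan's bill. A buffer lowers the price while the worker is replenishing, which limits refunds to $\lambda_k\sqrt T$ per tier on any interval.

## 5 Choosing the regret minimizers

### 5.1 Implementing Algorithm 1 with bandit feedback

We use the EXP3-SIX algorithm of Neu [12]. Its weak adaptivity is known [5]. Appendix B proves the form that we need.

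**Lemma 5.** *Consider at most $T$ calls, with losses in $[0,1]$ that may depend on the past. With probability at least $1-\delta'$, suitably tuned EXP3-SIX has regret at most $7\sqrt{KT\ln(KT^2/\delta')}$ against every action on every interval.*

Give each minimizer the loss $(U-u^v_t)/(2U)$. There are $\sum_v(|v|+1)\le\sum_v2^{|v|}=Z$ minimizers. By a union bound, Assumption 2 holds for every constant plan with
$$R=14\sqrt{KT\ln(KT^2Z/\delta)}.$$
If $\mathcal P$ is the set of paths of an acyclic graph $G$, then every plan of a $G$-instance is covered. This proves the following.

**Corollary 6.** *Let $G$ be acyclic with depth $d$. On every $G$-instance with bandit feedback, Algorithm 1 guarantees with probability at least $1-2\delta$ that*
$$\mathrm{REW}\ge\frac{\mathrm{OPT}-\varepsilon T-\Delta}{2\bigl(1+W_G(2L)\bigr)},$$
*where $\Delta$ is as in Theorem 4 and $t_0=\tilde O\bigl(Zdm\sqrt{KT}/\nu^2\bigr)$.*

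For fixed $G$ and $\nu\ge1/T$, the choice $\varepsilon=\nu/(4T)$ gives ratio $O(\log^dT)$. The additive term is $\tilde O(\sqrt{KT}/\nu^2)$ if $B\ge12t_0$, and it is $\tilde O(\sqrt{KT}/\nu^{d+2})$ even when $B=0$.

### 5.2 Implementing Algorithm 1 with lookahead

With lookahead, the selected worker can play a maximizer of $u^v_t$. Assumption 2 then holds for every plan with $R=0$.

**Corollary 7.** *With lookahead, Corollary 6 holds with $\mathrm{OPT}^{\rm dyn}$ in place of $\mathrm{OPT}$, and with $t_0=\tilde O(Zm\sqrt T/\nu^2)$.*

## 6 Lower bounds

Algorithm 1 hedges over every route and over every sequence of prices along it. We now show that no algorithm can avoid this. The adversary reveals a path one edge at a time. At each stage it offers increasingly good conversion rates and stops without warning.

**Theorem 8.** *Let $G$ be acyclic with depth $d$, let $n\ge4$ be an integer, and let $T\ge dn+1$. For every randomized algorithm, even with lookahead, there is a $G$-instance with at most $2nm^2$ actions on which*
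$$\mathrm{OPT}\ge\frac{T}{2^n(d+1)(dn+1)}\qquad\text{and}\qquad\frac{\mathbb E[\mathrm{REW}]}{\mathrm{OPT}}\le(d+1)\Bigl(\frac{2^d}{W_G(n/2)}+2^{n+1}(dn+1)\nu\Bigr).$$

To compare the two bounds, we exclude instances whose baseline is so small that additive terms dominate. For given $T,K,\rho,\beta$, define
$$\mathrm{CR}_G=\inf_{\text{algorithms}}\ \sup_{\substack{G\text{-instances}\\ \mathrm{OPT}\ge\nu T}}\ \frac{\mathrm{OPT}}{\mathbb E[\mathrm{REW}]}.$$

**Corollary 9.** *Let $G$ be acyclic with depth $d$, and let $\Lambda=\log_2(1/\nu)\ge16$. Suppose that $W_G(\Lambda)\le\nu^{-1/2}$ and $K\ge m^2\Lambda$. Suppose also that $T$ is large enough that $\Delta\le\nu T/4$ in Corollary 6, with $\varepsilon=\nu/4$ and $\delta=1/4$. Then, for an absolute constant $C$,*
$$C^{-d}\,W_G(\Lambda)\le\mathrm{CR}_G\le C^d\,W_G(\Lambda).$$
*This holds under bandit feedback and with lookahead. With lookahead it also holds for the baseline $\mathrm{OPT}^{\rm dyn}$.*

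For example, fix $G$, let $K\ge m^2\Lambda$ be polylogarithmic in $T$, and let $\nu=T^{-a}$ with $0<a<1/(2d+6)$. Then
$$\mathrm{CR}_G=\Theta(\log^dT),$$
whereas the ratio of [3, 6] is $\Theta(T^a)$. If $\rho\ge\beta$, every $a\in(0,1/6)$ is allowed, whatever the depth.

For completeness, we record why we restrict to acyclic graphs. A cycle permits two-way trading [7], where a baseline with hindsight compounds gains from price movements that an online trader cannot predict. The ratio of [3] is then optimal up to logarithms.

**Proposition 10.** *Suppose that $G$ has a directed cycle of length $h\ge2$ and that $\nu\le1/2$. There is $Q=O(h\log^2(1/\nu))$ such that, if $T\ge Q$, every algorithm has a $G$-instance with $Q+1$ actions on which $\mathrm{OPT}\ge T/(2Q^2)$ and $\mathbb E[\mathrm{REW}]\le6h\nu T$.*

## 7 Applications and discussion

The first two examples are in the regime of Corollary 9, with $\nu=T^{-a}$.

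**Inventory management.** A shop holds $m$ goods. In each round it either sells or spends the round restocking, and restocking consumes no resource. The graph has no edges, so $W_G(z)=mz$ and the optimal ratio is $\Theta(m\log T)$. Compared with the $O(\log m\log T)$ bound for BwK [10], having to choose what to restock makes the dependence on $m$ linear.

**Layered supply chains.** Suppose that there are $d$ layers of $b$ goods each, and that a good can be made from any goods in the preceding layer. Then $W_G(z)=\sum_{k=1}^d(d-k+1)(bz)^k$, and the optimal ratio is $(\Theta(b\log T))^d$. Width and uncertainty about conversion rates multiply at every stage.

**Arbitrary instances.** Theorem 4 restricts only the actions used by the baseline. Let $\mathcal P$ consist of all sequences of at most $d$ distinct resources. Then on *every* BwRK instance, with no knowledge of its graph, Algorithm 1 has ratio at most $4(2mL)^d$ against the best feasible fixed mixture whose own conversion graph is acyclic of depth at most $d$. The additive terms are those of Theorem 4.

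**Limitations.** Unlike the template of [3], Algorithm 1 does not have sublinear regret on stochastic inputs, and its ratio is better only when resources are scarce. We have not determined the best constant per stage or the optimal additive term.

## A Proofs Omitted from Section 4

### Proof of Lemma 1

Let $T'\ge t_0$ be the last round before the safety check is triggered, with $T'=T$ if it never is. Whether $s\le T'$ is determined by the history before round $s$.

**Part 1: buffers.** Consider one update of a tier with cost $c$. The buffer moves from $q$ to $q'$, and the meter increases by some $o\in[0,1]$. Checking the cases $q+c<0$, $0\le q+c\le\sqrt T$, and $q+c>\sqrt T$ gives
$$c\le q'-q+o,\qquad(q+c)^2\ge q'^2+2\sqrt T\,o.\tag{3}$$
Since $c^2\le1$, the second inequality implies
$$\frac q{\sqrt T}\,c\ge o+\frac{q'^2-q^2-1}{2\sqrt T}.$$
Over any interval, the last term sums to at least $-\sqrt T$. Multiply by $\lambda_k$ and sum over the tiers of $v$. For $0\le t'\le t\le T'$, we obtain
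$$\sum_{t'<s\le t:\ v_s=v}\ \sum_ip^v_{s,i}c_{s,i}(x_s)\ge M^v(t)-M^v(t')-U\sqrt T.\tag{4}$$

**Part 2: outputs.** For each $v$, the variables
$$\mathbb 1[t_0<s\le T']\Bigl(\mathbb 1[v_s=v]\,u^v_s\bigl(\xi_s|_{S(v,r_s)}\bigr)-\pi_vu^v_s(\xi^v_s)\Bigr)$$
are martingale differences whose conditional range has length at most $2U$. By the maximal Azuma–Hoeffding inequality, all their partial sums are at least $-U\sqrt{2T\ln(2Z/\delta)}$, except with probability $\delta/(2Z)$.

In the same way, except with probability $\delta/(2Z)$, at least $t/2-\mathcal E$ of the first $t$ rounds are assigned to no worker, for every $t\le T'$. From now on we assume these events and the event of Assumption 2. Together they have probability at least $1-2\delta$.

The output of $v$ in a round equals its utility plus $\sum_ip^v_{s,i}c_{s,i}(x_s)$. By Assumption 1, $u^v_s(\varnothing)\ge0$. Apply Assumption 2 with $S$ empty to each of the at most $d+1$ labels, and add (4). This gives
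$$Y^v(t)-Y^v(t')\ge M^v(t)-M^v(t')-\mathcal E\ge-\mathcal E.\tag{5}$$

Next apply Assumption 2 with $S=S(v,r)$ for label $r$, and combine it with (4) and the martingale bound. Prices vanish in the first $t_0$ rounds, so $u^v_s\le1$ there. Thus, for $t\le T'$,
$$Y^v(t)\ge M^v(t)+\pi_v\Bigl(\sum_{s\le t}u^v_s(\xi^v_s)-t_0\Bigr)-\mathcal E.$$
Since $\mathcal E/\pi_v\le2Z\mathcal E\le t_0$, this is the claimed inequality for $t\le T'$.

**Part 3: budgets.** Fix a resource $i$ and let $t=T'$. We split the consumption of $i$ in the first $t$ rounds into three parts.

- Rounds without a worker contribute at most $-\beta t/2+\mathcal E$.
- A worker $w$ with product $i$ contributes exactly $-Y^w(t)$.
- Every other worker has $i$ as an input. By the first inequality in (3), each of its tiers contributes at most $O^v_{i,k}(t)+\sqrt T$. Tiers below $L$ that have no supplier are never used.

Consider a tier $k<L$ with supplier $w$. It was open in the last round $s\le t$ in which it was updated, and $Y^w(s-1)\le Y^w(t)+\mathcal E$ by (5). So (2) gives
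$$O^v_{i,k}(t)\le\pi_w\bigl(\tfrac54B+\varepsilon t\bigr)+Y^w(t)+\mathcal E+1.$$
This also holds if the tier was never updated, because $Y^w(t)\ge-\mathcal E$. Each worker with product $i$ supplies exactly one such tier, so the terms $Y^w(t)$ cancel in the total.

For tier $L$, inequality (5) gives $\lambda_LO^v_{i,L}(t)\le M^v(t)\le n_v+\mathcal E$, where $n_v$ is the number of rounds assigned to $v$ so far.

We have counted one tier per worker, hence at most $Z$ tiers. The total consumption of $i$ is therefore at most
$$-\frac{\beta t}2+\mathcal E+\frac12\Bigl(\frac54B+\varepsilon t\Bigr)+\frac t{\lambda_L}+Z\bigl(\mathcal E+1+\sqrt T\bigr)\le\frac58B-\frac{\beta t}2+\frac{\nu t}4+2Z\mathcal E.$$
Here we used $\varepsilon\le\nu/4$, $\lambda_L\ge8/\nu$, $Z\ge3$, and $\mathcal E\ge48\sqrt T$.

**Concluding.** Since $B\ge\rho t$ and $t\ge t_0$,
$$B_{t+1,i}\ge\tfrac38\rho t+\tfrac12\beta t-\tfrac14\nu t-2Z\mathcal E\ge\tfrac18\nu t-2Z\mathcal E\ge Z\mathcal E\ge1.$$
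This holds for every $i$, so the check is not triggered in round $T'+1$. Hence $T'=T$. ∎

### Proof of Lemma 2

Write $c=c_{t,i}$ and $\xi=\xi_t$. We use two facts: $c(\varnothing)\le0$, and $c(x)\ge c(\varnothing)$ for $x\in A\setminus A_i$. The second fact gives
$$c(\xi|_{A_i})\le c(\xi).\tag{6}$$
We also claim that, for every $S\subseteq A$,
$$c(\xi|_S)+c(\xi|_{A_i\setminus S})\le c(\xi).\tag{7}$$
By linearity, it suffices to check (7) when $\xi$ is a single action $x\in A$. If $x\in S\cup A_i$, the left side is $c(x)+c(\varnothing)\le c(x)$. Otherwise it is $2c(\varnothing)\le c(\varnothing)\le c(x)$.

A label for $w$ is obtained from a label $r$ for $v$ and an independent coin $\sigma\in\{0,1\}$ of mean $z^v_{t,i,k}$. It equals $r'=r+1$ if $\sigma=1$, and $r'=0$ otherwise. By (7) in the first case and (6) in the second,
$$\sigma\,c(\xi|_{S(v,r)})+c(\xi|_{S(w,r')})\le c(\xi).$$
Take expectations over $r$ and $\sigma$, and recall that $g^w_t=-c$. ∎

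### Proof of Lemma 3

Call an input $i$ of $v$ *relevant* if $v$ is the root, or if $G(A)$ has an edge from $i$ to the product $j$ of $v$.

If $i$ is not relevant, then no action of $A_j\cup\{\varnothing\}$ consumes $i$. The comparator is supported on this set, so $c_{s,i}(\xi^v_s)\le0$ for all $s$.

If $i$ is relevant, then prepending $i$ to the route of $v$ gives a path of $G(A)$, by acyclicity. This path belongs to $\mathcal P$. Hence the children $w(v,i,k)$ exist and satisfy the hypothesis of the lemma.

By Lemma 1 and the definition of $u^v_s$,
$$\sum_{s\le t}g^v_s(\xi^v_s)\le\frac{Y^v(t)-M^v(t)}{\pi_v}+2t_0+\sum_{i\text{ relevant}}\ \sum_{k=0}^L\lambda_kD_{i,k},\tag{8}$$
where $D_{i,k}=\sum_{s\le t}z^v_{s,i,k}\,c_{s,i}(\xi^v_s)$.

We use induction on $h=d-|v|$. If $h=0$, no input is relevant, and (8) proves the claim. Now let $h\ge1$. The terms with $k=0$ sum to at most $m\lambda_0t=\varepsilon t$.

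Fix a relevant $i$ and a tier $k\ge1$, and let $w=w(v,i,k)$. We claim that
$$D_{i,k}\le\frac{O^v_{i,k-1}(t)}{\pi_w}+\bigl(1+e_{h-1}-B/4\bigr)^+.\tag{9}$$
If tier $k$ is never current up to round $t$, then $D_{i,k}=0$ and (9) holds. Otherwise, let $s^*\le t$ be the last round in which it is current. Bound the term of round $s^*$ by one. Then apply Lemma 2, feasibility (1), and the induction hypothesis for $w$:
$$D_{i,k}\le1+\sum_{s<s^*}c_{s,i}(\xi_s)+\sum_{s<s^*}g^w_s(\xi^w_s)\le1+B+\frac{Y^w(s^*-1)}{\pi_w}+\varepsilon s^*+e_{h-1}.$$
Tier $k-1$ has supplier $w$ and is not open in round $s^*$. By (2) and the monotonicity of meters,
$$\frac{O^v_{i,k-1}(t)}{\pi_w}\ge\frac54B+\varepsilon s^*+\frac{Y^w(s^*-1)}{\pi_w}.$$
The last two displays give (9).

Finally, $\lambda_k/\pi_w=\lambda_{k-1}/\pi_v$. So the terms with $k\ge1$ in (8) sum to at most
$$\frac{M^v(t)}{\pi_v}+U\bigl(1+e_{h-1}-B/4\bigr)^+.$$
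The payments cancel in (8), and the claim follows from the definition of $e_h$. ∎

### Proof of Theorem 4

If $t_0\ge T$, then $\Delta\ge T$ and there is nothing to prove. Otherwise, apply Lemma 3 to the root at time $\tau$. We have $\xi^{\rm root}_t=\xi_t$ and $1/\pi_{\rm root}=2Z$. Also $Y^{\rm root}(\tau)\le\mathrm{REW}$, because rewards are non-negative.

It remains to check that $e_d\le\Delta$. If $B\ge12t_0$, then $1+2t_0\le B/4$, so $e_h=2t_0$ for all $h$. In general, $e_h\le2t_0+U+Ue_{h-1}$ and $2t_0+U\le2t_0U$. By induction, $e_h\le2t_0(2U)^h\le2t_0(64m/\nu)^h$. ∎

## B Proofs Omitted from Section 5

### Proof of Lemma 5

The argument follows [12]. Let $\iota=\ln(KT^2/\delta')\ge1$ and $\eta=\sqrt{\iota/(KT)}$. We may assume $K\iota\le T$, since otherwise the bound exceeds $T$. If there are fewer than $T$ calls, pad the sequence with zero losses.

Starting from the uniform distribution, the algorithm draws $x_n\sim\mu_n$ and sets
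$$\hat\ell_n(x)=\frac{\ell_n(x)\mathbb 1[x_n=x]}{\mu_n(x)+\eta},\qquad\mu_{n+1}(x)=\Bigl(1-\frac1T\Bigr)\frac{\mu_n(x)e^{-\eta\hat\ell_n(x)}}{\sum_y\mu_n(y)e^{-\eta\hat\ell_n(y)}}+\frac1{KT}.$$

With $a=\eta\ell_n(x)\mathbb 1[x_n=x]/\mu_n(x)$, we have $\eta\hat\ell_n(x)\le a/(1+a)\le\ln(1+a)$. So the conditional mean of $e^{\eta(\hat\ell_n(x)-\ell_n(x))}$ is at most one. By Markov's inequality and a union bound, with probability at least $1-\delta'$,
$$\sum_{n\in J}\bigl(\hat\ell_n(x)-\ell_n(x)\bigr)\le\iota/\eta\qquad\text{for all actions }x\text{ and intervals }J.$$

Let $H_n=\sum_y\hat\ell_n(y)$. Then $\langle\mu_n,\hat\ell_n\rangle=\ell_n(x_n)-\eta H_n$ and $\langle\mu_n,\hat\ell_n^2\rangle\le H_n$. Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we get
$$\ln\frac{\mu_{n+1}(x)}{\mu_n(x)}\ge-\frac2T-\eta\hat\ell_n(x)+\eta\ell_n(x_n)-\frac32\eta^2H_n.$$
Over $J$, the left side sums to at most $\ln(KT)\le\iota$. The regret against $x$ on $J$ is therefore at most
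$$\frac{2\iota+2}\eta+\frac32\eta KT+\frac32K\iota\le7\sqrt{KT\iota}.\qquad∎$$

## C Proofs Omitted from Section 6

In both constructions, $\varnothing$ has reward $0$ and cost $-\beta$ on every resource. Time is divided into phases of equal length $\ell$, and every other action belongs to one phase. All rewards and costs that we do not specify are zero. In particular, an action has no effect outside its own phase.

### Proof of Theorem 8

**Part 1: layers.** The *level* of a vertex is the largest number of vertices on a path ending there. Levels lie in $[d]$ and increase strictly along edges. Group the paths of $G$ by the set of levels that they visit. There are fewer than $2^d$ groups. So some group $\mathcal Q$, whose paths have $k\le d$ vertices, satisfies
$$|\mathcal Q|\,(n/2)^k\ge2^{-d}\,W_G(n/2).\tag{10}$$
Let $V_1,\dots,V_k$ be the vertex sets of its levels, in increasing order. These sets are disjoint.

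**Part 2: instances.** A *scenario* is a tuple $(i_1,j_1,\dots,i_k,j_k)$ with $(i_1,\dots,i_k)\in\mathcal Q$ and each $j_s\in[n]$. Put $a_0=1$ and $a_s=2^{j_s-n}$. There are $kn+1$ phases, of length $\ell=\lfloor T/(kn+1)\rfloor\ge T/(2(kn+1))$.

- Stage $0$ is a single phase. It has one action for each $i\in V_1$, which yields one unit of $i$.
- Stage $s$, for $1\le s<k$, has phases $j=1,\dots,n$. Each phase has one action for each edge $i\to i'$ from $V_s$ to $V_{s+1}$. If $i=i_s$ and $j\le j_s$, this action consumes $a_{s-1}$ units of $i$ and yields $2^{j-n}$ units of $i'$.
- Stage $k$ is the same, except that each phase has one action for each $i\in V_k$, and the yield is reward.

This is a $G$-instance with at most $1+m+n\binom m2+nm\le2nm^2$ actions. The action set is the same in all scenarios.

Consider the uniform mixture over the following $k+1$ actions: the stage-$0$ action for $i_1$ and, in each stage $s\ge1$, the phase-$j_s$ action that turns $i_s$ into $i_{s+1}$ (into reward, if $s=k$). In stage $s$, this mixture consumes exactly the $a_{s-1}\ell/(k+1)$ units that it obtained in stage $s-1$. It is therefore feasible, and
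$$\mathrm{OPT}\ge\frac{a_k\ell}{k+1}.\tag{11}$$
Since $a_k\ge2^{1-n}$, the first claim follows.

**Part 3: deterministic algorithms.** Fix a deterministic algorithm that respects the budgets in all scenarios. For $s<k$, let $X_s$ be the amount of $i_{s+1}$ that it obtains from the actions of stage $s$. Let $X_k=\mathrm{REW}$, and put $y_s=X_s/a_s$.

Even with lookahead, $y_s$ depends only on the prefix $\omega_s=(i_1,j_1,\dots,i_s,j_s,i_{s+1})$. Here $\omega_0=(i_1)$, and $i_{k+1}$ stands for the reward. Let $\Sigma_s$ be the sum of $y_s$ over all distinct prefixes $\omega_s$. Stage $0$ is identical in all scenarios, so $\Sigma_0\le\ell$.

Fix $\omega_{s-1}$, and consider a run with $j_s=n$. Let $N_{j,i'}$ be the number of rounds of phase $j$ of stage $s$ in which the algorithm converts $i_s$ into $i'$. Apart from $X_{s-1}$, the only sources of $i_s$ are the initial budget and the void action, which together give at most $\nu T$. With $F=2^n\nu T$, the budget constraint implies
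$$\sum_{j,i'}N_{j,i'}\le y_{s-1}+F.$$
For any other value of $j_s$, the run is the same up to the end of phase $j_s$. Hence
$$y_s=\sum_{j\le j_s}2^{j-j_s}N_{j,i_{s+1}}.$$
Summing over $j_s$ and $i_{s+1}$ gives at most $2(y_{s-1}+F)$. There are at most $|\mathcal Q|n^{s-1}$ prefixes $\omega_{s-1}$, so
$$\Sigma_s\le2\Sigma_{s-1}+2F|\mathcal Q|n^{s-1}.$$
Unrolling this recursion and using $n\ge4$, the average of $y_k$ over all scenarios is
$$\frac{\Sigma_k}{|\mathcal Q|n^k}\le\frac\ell{|\mathcal Q|(n/2)^k}+F\sum_{r=1}^k(2/n)^r\le\frac\ell{|\mathcal Q|(n/2)^k}+F.\tag{12}$$

**Concluding.** For a randomized algorithm, average (12) over its random seed. In some scenario, $\mathbb E[\mathrm{REW}]/a_k$ is at most the right side of (12). Dividing by (11), and using (10) and $F/\ell\le2^{n+1}(dn+1)\nu$, gives the second claim. ∎

### Proof of Corollary 9

For $c\ge1$ we have $W_G(cz)\le c^dW_G(z)$. The hypothesis $W_G(\Lambda)\le\nu^{-1/2}$ implies $m\le\nu^{-1/2}$ and $\Lambda^d\le2^{\Lambda/2}$, and hence $d\le\Lambda/8$.

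For the upper bound, $L=\lceil\log_2(32m/\nu^2)\rceil\le3\Lambda$. If $\mathrm{OPT}\ge\nu T$, Corollary 6 gives $\mathrm{REW}\ge\mathrm{OPT}/(4Z)$ with probability at least $1/2$. Thus
$$\mathrm{CR}_G\le8Z\le8\bigl(1+6^dW_G(\Lambda)\bigr).$$

For the lower bound, apply Theorem 8 with $n=\lfloor\Lambda/4\rfloor$, padding the action set with copies of $\varnothing$. We have $n\ge4$, $n/2\ge\Lambda/10$, and $dn+1\le\Lambda^2\le1/\nu\le T$. The resulting instance has $\mathrm{OPT}\ge T\nu^{1/4}/\Lambda^3\ge\nu T$. Moreover, for an absolute constant $C'$,
$$2^{n+1}(dn+1)\nu\le2\Lambda^2\nu^{3/4}\le C'\nu^{1/2}\le C'/W_G(\Lambda).$$
Therefore
$$\mathrm{CR}_G\ge\frac{W_G(\Lambda)}{(d+1)(20^d+C')}.$$
The statement for $\mathrm{OPT}^{\rm dyn}$ follows from Corollary 7 and $\mathrm{OPT}^{\rm dyn}\ge\mathrm{OPT}$. ∎

### Proof of Proposition 10

Let the cycle be $1\to2\to\dots\to h\to1$. Let $b$ be the least even integer with $b\ge64\ln(1/\nu)$, and let $n=b^2/2$. Let $\theta_0,\dots,\theta_n$ be a symmetric random walk that starts at $3/2$, has steps $\pm1/(2b)$, and is absorbed at $1$ and $2$.

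By Kolmogorov's inequality, the walk avoids absorption with probability at least $1/2$. On this event it makes at least $(n-b)/2\ge b^2/8$ upward steps. Each of them multiplies $\theta$ by at least $1+1/(4b)\ge e^{1/(8b)}$. The product of these factors is at least $e^{b/64}\ge1/\nu$.

**Instances.** There are $Q=h(n+1)+2$ phases of length $\ell=\lfloor T/Q\rfloor$, each with one action. The first action yields $\nu$ units of resource $2$. The last turns one unit of resource $2$ into one unit of reward.

The remaining phases form epochs $s=0,\dots,n$. In epoch $s$, a unit of resource $1$ is *worth* $\theta_s$, and a unit of any other resource on the cycle is worth $1$. Each epoch visits the edges of the cycle in order, starting with $1\to2$. The action for $i\to j$ exchanges one unit of worth in resource $i$ for one unit of worth in resource $j$.

**The baseline.** A fixed mixture can give each action any weight in $[0,1/Q]$ and put the remaining mass on $\varnothing$. It can thus exchange any worth up to $\ell/Q$ in each phase.

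Choose the weights so that the mixture first obtains $\nu\ell/Q$ units of resource $2$. It then holds its capital in resource $1$ across upward steps and in resource $2$ otherwise, setting aside any worth above $\ell/Q$. At the end it turns its capital into reward. This mixture is feasible. If the walk is not absorbed, it earns at least $\ell/Q\ge T/(2Q^2)$.

**The algorithm.** Define the algorithm's wealth as its reward plus the worth of its budgets on the cycle. Exchanges preserve wealth, and each step of the walk changes wealth by an amount with conditional mean zero. The initial budgets, the void action, and the first action contribute at most $2hB+2h\beta T+\nu T\le3h\nu T$ in total.

Final budgets are non-negative, so $\mathbb E[\mathrm{REW}]\le3h\nu T$, where the expectation includes the walk. Hence some non-absorbed realization of the walk has $\mathbb E[\mathrm{REW}]\le6h\nu T$. ∎
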